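\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper,textwidth=16cm,textheight=24cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sv}{sc}

\title{Integral stochastic orders of test durations under random progressive censoring plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the comparisons known for $m$-generalized order statistics can be extended to arbitrary progressive type-II censoring plans. Two plans with $N$ units and $n$ failures, where $n/N\to p\in(0,1)$, are drawn independently and uniformly, and the times of their last failures are compared under a common continuous baseline. The number of crossings of the two distribution functions, divided by $\ln N$, tends in probability to $\sqrt{12-\pi^2}/(2\pi^2)$. The pairs that cross at most once, the stochastically ordered pairs, and the pairs ranked by the increasing concave order for all IFR baselines each have proportion $N^{-\theta+o(1)}$, where $\theta\in[1/16,3/16]$ is a Gaussian persistence exponent. For the star-shaped order and DFRA baselines the proportion is $(\ln\ln N)^{-\theta+o(1)}$. For the increasing convex order and DFR baselines it stays bounded away from zero. We obtain corresponding results for every generalized Pareto reference distribution with a finite mean.

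\medskip

\noindent Mathematics Subject Classification 2020: 60E15, 62G30, 62N01, 60G15.

\medskip

\noindent Keywords and phrases: generalized order statistics, progressive censoring, integral stochastic order, transform stochastic order, sign variation, persistence exponent.
\end{abstract}

\section{Introduction}

Most results on the stochastic comparison of ordered random variables are sufficient conditions. When such a condition is not met, we do not learn whether the order fails or a better condition is needed. The room for improvement can be measured by counting the pairs that are in fact ordered, since no valid condition can cover more than these.

In this paper we carry out this count for the comparisons considered by \cite{ALOR2026}. Building on \cite{ALO}, those authors rank $m$-generalized order statistics in the increasing concave, increasing convex and star-shaped orders. The baseline is only assumed to be related by a transform order to a reference distribution, such as the generalized Pareto distribution $W_\alpha$. Their method rests on the fact that, for the pairs they treat, the two distribution functions cross at most once. One of their motivations is the comparison of failure times under different progressive censoring plans. However, a plan produces $m$-generalized order statistics only when all its removals, except possibly the last, have the same size. We ask what remains true for the other plans.

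Several sufficient conditions apply to general plans. Comparisons of generalized order statistics and of test durations can be found in \cite{BMR2005} and \cite{Mi2008}. After a change of time scale, a failure time is a sum of independent exponential variables. For such sums, \cite{BP1999} obtained the usual stochastic order from inequalities between partial products of the rates. \cite{Yu2017}, in his solution of a conjecture of \cite{DP1990}, proved that there is a unique crossing when one vector of scale parameters majorizes the other. To our knowledge, neither the typical number of crossings nor the proportion of ordered pairs has been determined.

We do both for the duration of the test, when the number $N$ of units grows and the observed fraction $n/N$ tends to a limit in $(0,1)$. A typical pair of plans crosses about $0.074\ln N$ times, so single-crossing arguments reach a vanishing proportion of the pairs. The three orders react to this in different ways. For the exponential reference, the proportion of ordered pairs decays as a power of $N$ in the increasing concave order and as the same power of $\ln\ln N$ in the star-shaped order. In the increasing convex order it does not decay. The results are asymptotic, and the common exponent is bounded but not evaluated.

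The proofs relate the crossings to the zeros of a stationary Gaussian process. We borrow from the work of \cite{DPSZ2002} on random polynomials the passage to a logarithmic scale and the use of strong approximation, Slepian's inequality and a shift of the Gaussian measure. The probability that two random objects are comparable has been studied for the majorization order by \cite{Pittel1999}, \cite{CFFG2021} and \cite{JKM2024}, and the last two papers relate it to the persistence of integrated random walks. In that setting the order is defined by linear inequalities in the random data. Here it is not, and Lemmas~\ref{l:leg} and~\ref{l:crit} supply the linearization.

\section{Preliminaries and main theorems}

A censoring plan with $N$ units and $n$ failures is a vector $(R_1,\ldots,R_n)$ of nonnegative integers with sum $N-n$. Its failure times are generalized order statistics (\cite{Kamps1995}) with parameters $\gamma_r=\sum_{i=r}^n(R_i+1)$. We identify the plan with the set $A=\{\gamma_1,\ldots,\gamma_n\}$, which may be any $n$-element subset of $\{1,\ldots,N\}$ containing $N$. For a baseline distribution function $F$, the time of the last failure is
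\[
X_A\stackrel{d}{=}F^{-1}\bigl(1-e^{-T_A}\bigr),\qquad T_A=\sum_{k\in A}\frac{E_k}{k},
\]
where the $E_k$ are i.i.d.\ standard exponential variables. We write $F_A$, $f_A$ and $\mu_A$ for the distribution function, density and mean of $T_A$.

Throughout, $n=n_N$ satisfies $n/N\to p\in(0,1)$, $N$ is large, and $A$ and $B$ are independent uniformly distributed plans. Let $\chi_N$ be the number of sign changes of $F_B-F_A$ on $(0,\infty)$. For every continuous $F$, this is the number of crossings of the distribution functions of $X_A$ and $X_B$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may vary between formulas.

We write $X\preceq_{st}Y$ if $\E h(X)\le\E h(Y)$ for all nondecreasing $h$ for which the expectations exist. Restricting $h$ to be also concave, convex or star-shaped gives $\preceq_{icv}$, $\preceq_{icx}$ and $\preceq_{ss}$. The relations $F\preceq_cG$, $F\succeq_cG$ and $F\succeq_*G$ mean that $F^{-1}\circ G$ is concave, convex and star-shaped, respectively. The generalized Pareto distribution function $W_\alpha$ is determined by
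\[
\varphi_\alpha(x)=W_\alpha^{-1}(1-e^{-x})=\int_0^xe^{-\alpha y}\,dy,\qquad x\ge0,
\]
and has a finite mean if and only if $\alpha>-1$.

\begin{definition}
Let $P_N^{st}$ be the probability that $F_A\le F_B$, that is, that $X_B\preceq_{st}X_A$ for every baseline. Further, let
\begin{enumerate}[(i)]
\item $P_N^{icv}(\alpha)$ be the probability that $X_B\preceq_{icv}X_A$ for every $F\preceq_cW_\alpha$,
\item $P_N^{icx}(\alpha)$ be the probability that $X_B\preceq_{icx}X_A$ for every $F\succeq_cW_\alpha$,
\item $P_N^{ss}(\alpha)$ be the probability that $X_B\preceq_{ss}X_A$ for every $F\succeq_*W_\alpha$.
\end{enumerate}
\end{definition}

For $\alpha=0$ these are the families with increasing failure rate (IFR), decreasing failure rate (DFR) and decreasing failure rate on average (DFRA). The values $\alpha=1$ and $\alpha=-1$ give the analogous families for the density and the odds rate. The classes of test functions are closed under composition. Hence each relation holds for the whole family if and only if it holds for $F=W_\alpha$ \citep[Theorem~1]{ALOR2026}, and we may take $X_A=\varphi_\alpha(T_A)$.

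Let $\beta$ be a standard Brownian motion, put $w_s(u)=\frac{s}{u(u+s)}$, and define
\[
Z(t)=e^{-t/2}\int_0^\infty\beta(u)\,w_{e^t}(u)\,du=e^{-t/2}\int_0^\infty\ln\Bigl(1+\frac{e^t}{u}\Bigr)\,d\beta(u).
\]
This centered Gaussian process has smooth paths and positive covariances, and it is stationary by Brownian scaling. By Slepian's inequality, $q(\tau)=\PP(Z>0\text{ on }[0,\tau])$ is supermultiplicative. Therefore the persistence exponent
\[
\theta=-\lim_{\tau\to\infty}\frac{\ln q(\tau)}{\tau}
\]
exists, and $q(\tau)\le e^{-\theta\tau}$. It depends neither on $p$ nor on $\alpha$. We show in Lemma~\ref{l:Z} that $1/16\le\theta\le3/16$.

\begin{theorem}\label{t1}
Let $N\to\infty$ and $n/N\to p\in(0,1)$. Then
\begin{enumerate}[(a)]
\item $\chi_N/\ln N$ tends in probability to $\displaystyle\kappa=\frac{\sqrt{12-\pi^2}}{2\pi^2}=0.0739\ldots$,
\item $\PP(\chi_N\le1)=N^{-\theta+o(1)}$.
\end{enumerate}
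\end{theorem}

\begin{theorem}\label{t2}
Let $N\to\infty$ and $n/N\to p\in(0,1)$, and let $\alpha$ be fixed.
\begin{enumerate}[(a)]
\item $P_N^{st}=N^{-\theta+o(1)}$, and $P_N^{icv}(\alpha)=N^{-\theta+o(1)}$ for every real $\alpha$.
\item If $\alpha>-1$, then $\liminf P_N^{icx}(\alpha)>0$.
\item If $-1<\alpha<0$, then $\liminf P_N^{ss}(\alpha)>0$. Moreover,
\[
P_N^{ss}(\alpha)=\begin{cases}(\ln\ln N)^{-\theta+o(1)},&\alpha=0,\\[1ex](\ln N)^{-\theta+o(1)},&\alpha>0.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
At least half of the pairs satisfy the mean inequality $\mu_B\le\mu_A$. Yet no sufficient condition for the increasing concave order on the IFR family can cover a proportion larger than $N^{-1/16+o(1)}$. The shape assumption does not improve on the exponent of the usual stochastic order, however large $\alpha$ is. On the other hand, the pairs whose ordered parameters are dominated coordinatewise have proportion $N/(n(N-n+1))$, by the Narayana count of noncrossing lattice paths. This is far below $P_N^{st}\ge N^{-3/16+o(1)}$. Finally, Theorems~\ref{t1}(b) and~\ref{t2}(b) show that almost all of the valid increasing convex comparisons involve more than one crossing.
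\end{remark}

We close this section with the required properties of $Z$. The bounds on $\theta$ use the following result: the centered stationary Gaussian process with correlation $\sech(t/2)$ has persistence exponent $3/16$. This is the constant $b/4$ of \cite{DPSZ2002}, evaluated by \cite{PS2018} and by \citet[Section~3.1]{FTZ2022}.

\begin{lemma}\label{l:Z}
\begin{enumerate}[(i)]
\item $1/16\le\theta\le3/16$.
\item The number of zeros of $Z$ in $[0,\tau]$, divided by $\tau$, tends almost surely to $\kappa$.
\item $\PP(Z\ge-\varepsilon/2\text{ on }[0,\tau])\le e^{1-(\theta-\varepsilon)\tau}$ for $0<\varepsilon<1$ and $\tau\ge0$.
\item $\PP\bigl(\min_{[0,1]}(|Z|+|Z'|)\le\varepsilon\bigr)\le C\sqrt\varepsilon$ for $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y(t)=\int_0^\infty\ln(1+1/u)\ln(1+e^t/u)\,du$. Since $y(0)=\pi^2/3$, the correlation of $Z$ is $\rho(t)=3\pi^{-2}e^{-t/2}y(t)$. It is even, so $y'(0)=\pi^2/6$. With $s=e^t$,
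\[
y''(t)=\int_0^\infty\frac{su\ln(1+1/u)}{(u+s)^2}\,du\in[0,1],\qquad
y'(t)-y''(t)=\int_0^\infty\frac{s\,du}{(u+1)(u+s)}=\frac{t}{1-e^{-t}},
\]
where the second formula follows from an integration by parts. The first formula gives
\begin{equation}\label{e:rho}
e^{-t/2}\bigl(1+\tfrac t2\bigr)\le\rho(t)\le e^{-t/2}\bigl(1+\tfrac t2+\tfrac{t^2}6\bigr),\qquad t\ge0.
\end{equation}
The second gives $\rho''(t)=\frac14\rho(t)-\frac3{\pi^2}\frac{t/2}{\sinh(t/2)}$, and hence
\[
\lambda_2=-\rho''(0)=\frac3{\pi^2}-\frac14>0.0539,\qquad\lambda_4=\rho^{(4)}(0)=\frac1{16}-\frac1{2\pi^2}<0.0119.
\]

(i) By (\ref{e:rho}), $\rho(t)\ge e^{-t/2}(1+\tanh(t/2))=\sech(t/2)$. For $0\le t\le5$, the spectral representation of $\rho$ yields
\[
\rho(t)\le1-\frac{\lambda_2t^2}2+\frac{\lambda_4t^4}{24}\le1-\frac{t^2}{72}\le\sech\frac t6.
\]
The upper bound in (\ref{e:rho}), multiplied by $\cosh(t/6)$, is less than $0.87$ at $t=5$. It decreases for $t\ge5$, where the quadratic factor has logarithmic derivative at most $1/3$. Thus $\sech(t/2)\le\rho(t)\le\sech(t/6)$ for all $t$, and Slepian's inequality gives the claim.

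(ii) Since $\rho(t)\to0$, the process is ergodic. By Rice's formula, the expected number of zeros in $[0,1]$ is $\sqrt{\lambda_2}/\pi=\kappa$.

(iii) We argue as in \citet[Lemma~2.3]{DPSZ2002}. Add to $\beta$ the drift with derivative $\varepsilon u^{-1/2}$ on $[1/4,e^\tau]$ and zero elsewhere. Its squared Cameron--Martin norm is at most $\varepsilon^2(\tau+2)$. For $0\le t\le\tau$, the range $e^t/4\le u\le e^t$ alone increases $Z(t)$ by at least $\varepsilon\ln2>\varepsilon/2$. The Cameron--Martin formula and H\"older's inequality bound the probability by $q(\tau)^{1/(1+\varepsilon)}e^{\varepsilon(\tau+2)/2}$. It remains to use $q(\tau)\le e^{-\theta\tau}$ and $\theta\le1/2$.

(iv) Let $\varepsilon<1$. By Chebyshev's inequality, $\max_{[0,1]}(|Z'|+|Z''|)\le\varepsilon^{-1/4}$ outside an event of probability $C\sqrt\varepsilon$. Under this bound, the event in (iv) forces $|Z|+|Z'|\le2\varepsilon^{3/4}$ at some point of a grid of mesh $\varepsilon$. As $(Z(0),Z'(0))$ has a bounded density, this has probability at most $C\varepsilon^{-1}\varepsilon^{3/2}$.
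\end{proof}

\section{Sign variation}

\subsection{Reduction to Laplace transforms}

In this subsection the plans are fixed. For $s>-1$ let
\[
L_A(s)=-\ln\E e^{-sT_A}=\sum_{k\in A}\ln\Bigl(1+\frac sk\Bigr).
\]
The function $F_A$ is log-concave and analytic on $(0,\infty)$, and $f_A/F_A$ decreases strictly from $\infty$ to $0$. Denote the inverse of $f_A/F_A$ by $x_A(s)$, and for $s>0$ put
\[
\Lambda_A(s)=\min_{x>0}\bigl[sx-\ln F_A(x)\bigr],\qquad\ell(s)=\tfrac12\ln\bigl(12(1+s\wedge N)\bigr).
\]
The minimum is attained at $x_A(s)$, and $\Lambda_A'=x_A$. The next lemma shows that $L_A$ approximates $\Lambda_A$ together with its derivative, uniformly over all plans.

\begin{lemma}\label{l:leg}
For $s>0$,
\begin{equation}\label{e:leg}
0\le\Lambda_A(s)-L_A(s)\le\ell(s),\qquad0\le x_A(s)-L_A'(s)\le\frac1s.
\end{equation}
For $s\ge1$,
\begin{gather}
\mu_A-1-\ln(1+s)\le x_A(s)\le\mu_A+1,\label{e:x}\\
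-s-\ell(s)\le\ln F_A(x_A(s))\le1-\tfrac16\bigl|A\cap[1,s]\bigr|.\label{e:F}
\end{gather}
\end{lemma}

\begin{proof}
Comparing Laplace transforms shows that $g(x)=se^{L_A(s)-sx}F_A(x)$ is the density of $\sum_{k\in A\cup\{0\}}E_k/(k+s)$. Its mode is $x_A(s)$, its mean is $L_A'(s)+1/s$, and its variance is at most $(1+s\wedge N)/s^2$. Moreover, $\Lambda_A(s)-L_A(s)=\ln(s/\max g)$. We have $\max g\le s$ because of the summand $E_0/s$. Every density with variance $v$ has supremum at least $(12v)^{-1/2}$. This proves the first part of (\ref{e:leg}).

Let $g_k$ be the convolution of $g$ with the exponential density of rate $k+s$, so that $g_k\le\max g$ and $g_k'=(k+s)(g-g_k)$. Differentiating the Laplace transform of $g$, and then differentiating in $x$, gives the standard identities
\[
xg(x)=\sum_k\frac{g_k(x)}{k+s},\qquad g(x)+xg'(x)=\sum_k\bigl(g(x)-g_k(x)\bigr),
\]
with sums over $A\cup\{0\}$. At the mode, the numbers $\pi_k=1-g_k/g$ are nonnegative, and they add up to one by the second identity. By the first, the mean exceeds the mode by $\sum_k\pi_k/(k+s)\in[0,1/s]$. This is the second part of (\ref{e:leg}).

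Now (\ref{e:x}) follows from $0\le\mu_A-L_A'(s)\le\sum_{k\ge1}w_s(k)\le1+\ln(1+s)$. For (\ref{e:F}), write $\ln F_A(x_A(s))=sx_A(s)-\Lambda_A(s)$ and use (\ref{e:leg}) together with
\[
L_A(s)-sL_A'(s)=\sum_{k\in A}\Bigl[\ln\Bigl(1+\frac sk\Bigr)-\frac s{k+s}\Bigr].
\]
As a function of $k\in(0,\infty)$, the summand is positive and decreasing, has integral $s$, and exceeds $1/6$ for $k\le s$.
\end{proof}

For two plans define
\[
\xi_k=\mathbf 1_A(k)-\mathbf 1_B(k),\qquad S(u)=\sum_{k\le u}\xi_k,\qquad D=L_A-L_B,\qquad\Delta=\Lambda_A-\Lambda_B.
\]
Then $S$ vanishes outside $[1,N)$, and
\begin{equation}\label{e:D}
D(s)=\int_0^\infty S(u)w_s(u)\,du,\qquad|\Delta(s)-D(s)|\le\ell(s),\qquad s|\Delta'(s)-D'(s)|\le1.
\end{equation}
The integral formula holds for all $s>-1$. With $H=\ln(F_B/F_A)$, the definitions of $\Lambda_A$ and $\Lambda_B$ give
\begin{equation}\label{e:H}
H(x_A(s))\le\Delta(s)\le H(x_B(s)).
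\end{equation}

\begin{lemma}\label{l:crit}
Let $M\ge1$. If $\xi_1=1$ and $D\ge\ell+2$ on $[1,M]$, then $F_A\le F_B$ on $[x_B(M),\infty)$.
\end{lemma}

\begin{proof}
We have $\Delta\ge2$ on $[1,M]$, so (\ref{e:H}) gives the claim on $[x_B(M),x_B(1)]$. Put $x_1=x_B(1)+2$. For $x_B(1)\le x\le x_1$,
\[
\ln F_A(x)\le x-\Lambda_A(1)\le x_B(1)-\Lambda_B(1)=\ln F_B(x_B(1))\le\ln F_B(x).
\]
Since $1\notin B$, the function $e^xf_B(x)$ is proportional to the log-concave density of $\sum_{k\in B}E_k/(k-1)$. As in the previous proof, the mode of this density does not exceed its mean, which is at most $\sum_{k\in B}1/(k+1)+3/2\le x_1$. Thus $e^xf_B(x)$ is nonincreasing for $x\ge x_1$, and so is $e^x(1-F_B(x))$. Since $1\in A$, the function $e^x(1-F_A(x))=\E\exp(x\wedge T_{A\setminus\{1\}})$ is nondecreasing. The inequality at $x_1$ therefore extends to all larger $x$.
\end{proof}

\subsection{Gaussian approximation}

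Let $p_N=(n-1)/(N-1)$ and $\sigma^2=2p_N(1-p_N)$. In the auxiliary \emph{Bernoulli model}, $A^*$ and $B^*$ are independent sets, each containing every positive integer independently with probability $p_N$. We write $S^*$ for the corresponding walk, and $\|\cdot\|_j$ for the $L^j$ norm.

\begin{lemma}\label{l:coup}
For every $j\ge1$ we have $\|S(u)\|_j\le C_j\sqrt u$. Moreover, the two models can be defined on one probability space with $\beta$ and a variable $V\ge1$, each of whose moments is bounded uniformly in $N$, so that
\begin{align}
|S^*(u)-\sigma\beta(u)|&\le Vu^{1/3},&&u>0,\label{e:c1}\\
|S(u)-\sigma\beta(u)|&\le V\bigl(u^{1/3}+N^{-1/6}u^{2/3}\bigr),&&u>0,\label{e:c2}\\
\bigl||A\cap[1,u]|-p_Nu\bigr|&\le Vu^{2/3},&&0<u\le N,\label{e:c3}
\end{align}
and (\ref{e:c3}) also holds for $B$.
\end{lemma}

\begin{proof}
It suffices to bound the moments of order $j>12$ of the best constant in each inequality. We do so by replacing suprema with sums. Hoeffding's inequality for sampling without replacement shows that the left side of (\ref{e:c3}) has $L^j$ norm $O(\sqrt u)$. This gives the first assertion, and also (\ref{e:c3}), because $\sum_kk^{-j/6}<\infty$.

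The Skorokhod embedding gives $S^*(k)=\sigma\beta(t_k)$, where the stopping times $t_k$ have i.i.d.\ increments with mean one and moments bounded uniformly in $N$. Hence $\|t_k-k\|_j=O(\sqrt k)$. By the Burkholder--Davis--Gundy inequality, the supremum of $|S^*-\sigma\beta|$ over $[k,k+1)$ has $L^j$ norm $O(k^{1/4})$. Since $\sum_kk^{-j/12}<\infty$, and $\sup_{u\le1}u^{-1/3}|\beta(u)|$ has all moments, (\ref{e:c1}) follows.

To construct $A$, add uniformly chosen elements of $\{1,\ldots,N-1\}$ to $A^*\cap[1,N-1]$, or delete them from it, until its size is $n-1$, and then adjoin $N$. Construct $B$ independently in the same way. For each set, the number of altered integers has $L^j$ norm $O(\sqrt N)$, and given this number they form a uniform subset of $\{1,\ldots,N-1\}$. The total number $J(u)$ of alterations in $[1,u]$ thus satisfies $\|J(u)\|_j\le C_j(1+u/\sqrt N)$. It is nondecreasing, and it dominates $|S(u)-S^*(u)|$ for $u<N$. The ratio
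\[
\frac{1+u/\sqrt N}{u^{1/3}+N^{-1/6}u^{2/3}}\le u^{-1/3}+\Bigl(\frac uN\Bigr)^{1/3}
\]
has a bounded sum over the powers of two in $[1,2N]$, which gives (\ref{e:c2}) for $u<N$. For $u\ge N$ we have $S(u)=0$, and $\sup_{u\ge N}N^{1/6}u^{-2/3}|\beta(u)|$ has a law that is free of $N$ and has all moments.
\end{proof}

Summation by parts in (\ref{e:c3}) gives
\begin{equation}\label{e:harm}
\sum_{k\in A,\;k\le u}\frac1k\ge p_N\ln u-3V\quad(0<u\le N),\qquad|\mu_A-\mu_B|\le6V.
\end{equation}
Let $Y(t)$ be either $\sigma^{-1}e^{-t/2}D(e^t)$ or $\sigma^{-1}e^{-t/2}\Delta(e^t)$. We have $0\le s\,\partial_sw_s\le w_s$, and $\int_0^\infty u^aw_s(u)\,du=\pi s^a/\sin(\pi a)$ for $0<a<1$. So (\ref{e:D}) and (\ref{e:c2}) imply
\begin{equation}\label{e:YZ}
|Y(t)-Z(t)|+|Y'(t)-Z'(t)|\le CV\bigl(e^{-t/6}+e^{-(\ln N-t)/6}\bigr),\qquad t\ge0.
\end{equation}

\subsection{The number of crossings}

\begin{proof}[Proof of Theorem~\ref{t1}(a)]
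We may assume $A\ne B$. Write $\sv(f;I)$ for the number of sign changes of $f$ on $I$. For $s_0=e^{t_0}\ge1$, let $z_N$ be the number of zeros of $F_B-F_A$ in $[x_B(s_0),\infty)$. We claim that
\begin{equation}\label{e:sand}
\sv\bigl(D;(0,\infty)\bigr)\le\chi_N\le\sv\bigl(\Delta;[s_0,\infty)\bigr)+z_N+2.
\end{equation}
Indeed, $D(s)$ has the sign of $\int_0^\infty e^{-sx}(F_B-F_A)(x)\,dx$, and the Laplace transform does not increase the number of sign changes (\cite{Karlin1968}). Conversely, suppose that $H$ changes sign $k$ times in $(0,x_B(s_0))$. Then it has $k-1$ critical points there with nonzero values of alternating signs. Each of them has the form $x=x_A(s)=x_B(s)$ with $s>s_0$, and $\Delta(s)=H(x)$ by (\ref{e:H}). This proves (\ref{e:sand}). We now fix $\eta>0$ and treat three ranges.

\smallskip
\emph{The range $s_0\le s\le N/s_0$.} Choose $v$ with $\PP(V>v)<\eta$ for all large $N$. Let $\varepsilon(t)$ be the right side of (\ref{e:YZ}) with $v$ in place of $V$, and let $I=[t_0,\ln N-t_0]$. Summing Lemma~\ref{l:Z}(iv) over unit intervals, we see that, outside an event of probability $O(e^{-t_0/12})$,
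\[
|Z|+|Z'|>\varepsilon\ \text{ on }I,\qquad|Z|>\varepsilon\ \text{ at both ends of }I.
\]
Fix $t_0$ so that this probability is below $\eta$. If these inequalities hold and $V\le v$, none of the functions $Z+\lambda(Y-Z)$, $0\le\lambda\le1$, has a multiple zero in $I$ or vanishes at an end of $I$. Their number of zeros is then independent of $\lambda$. So, with probability at least $1-2\eta$, both $D$ and $\Delta$ have exactly as many sign changes on $[s_0,N/s_0]$ as $Z$ has zeros in $I$.

\smallskip
\emph{The range $s\ge N/s_0$.} By the invariance principle for sampling without replacement \citep[Theorem~24.1]{Billingsley1968}, the process $S(Nu)/(\sigma\sqrt N)$, $0\le u\le1$, converges in law to a Brownian bridge $\beta^0$. Since $\E|S(Nu)|\le C\sqrt{Nu}$, it also converges in law in $L^1((0,1),du/u)$. To prove tightness we may assume, by Skorokhod's representation, that this convergence is almost sure. By (\ref{e:D}) and $w_\lambda(u)\le1/u$,
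\[
\frac{\Delta(N\lambda)}{\sigma\sqrt N}\longrightarrow\Gamma(\lambda)=\int_0^1\beta^0(u)w_\lambda(u)\,du
\]
uniformly for $\lambda\ge1/s_0$, and the derivatives converge locally uniformly. Almost surely $\Gamma(\infty)=\int_0^1\beta^0(u)\,du/u\ne0$. The process $\Gamma$ is smooth and its one-dimensional densities are locally uniformly bounded, so by Bulinskaya's lemma it almost surely has no multiple zero (see \cite{CL1967}). Hence $\sv(\Delta;[N/s_0,\infty))$ is bounded in probability.

\smallskip
\emph{The term $z_N$.} Partial fractions give
\[
1-F_A(x)=\sum_{k\in A}c_{A,k}\,e^{k(\mu_A-x)},\qquad c_{A,k}=e^{-1}\prod_{j\in A\setminus\{k\}}\frac{e^{-k/j}}{1-k/j}.
\]
The modulus of the $j$-th factor is at least $e^{-2k}$ for $j<k$ and at least $1$ for $j>k$. It is at most $e^{-k/j}$ for $j\le k/2$, at most $2k/|j-k|$ for $k/2<j\le2k$, and at most $e^{k^2/j^2}$ for $j>2k$. The last two bounds exceed one, and their products over all $j\ne k$ in the stated ranges are at most $(2e)^{2k}$ and $e^{k/2}$. By (\ref{e:harm}),
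\[
e^{-2k^2}\le|c_{A,k}|\le\exp\bigl(k\,[4+3V-p_N\ln(k/2)]\bigr),
\]
and likewise for $B$. In the variable $z=e^{\mu_B-x}$, the difference $F_B-F_A$ is the polynomial
\[
\sum_{k\in A}c_{A,k}\,e^{k(\mu_A-\mu_B)}z^k-\sum_{k\in B}c_{B,k}\,z^k.
\]
Let $k_*=\min\{k:\xi_k\ne0\}$, which is bounded in probability. The polynomials that arise when $V\le v$ and $k_*\le v$, for all large $N$, form a locally bounded family on $\mathbb C$. Each has a coefficient of index at most $v$ and modulus at least $e^{-8v^2}$, so no limit of the family vanishes identically. By the theorems of Montel and Hurwitz, their numbers of zeros in $|z|\le e(1+s_0)$ are uniformly bounded. As $v$ is arbitrary, (\ref{e:x}) shows that $z_N$ is bounded in probability.

\smallskip
By (\ref{e:sand}), with probability at least $1-3\eta$, the number $\chi_N$ differs from the number of zeros of $Z$ in $I$ by at most a constant depending on $\eta$. Lemma~\ref{l:Z}(ii) completes the proof.
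\end{proof}

\begin{remark}
The bound on $z_N$ holds for every fixed $s_0$. By (\ref{e:F}), the growth of $\chi_N$ therefore takes place far in the lower tail. The three orders differ in how much of that tail they can detect.
\end{remark}

\section{Proportions of ordered pairs}

We first show that keeping $D$ positive up to a level $M$ has probability $M^{-\theta+o(1)}$, in the forms needed later. Each order will then be matched with its own $M$.

\begin{proposition}\label{p:up}
Let $0<\delta<1/2$, and let $M=M_N\le N$ tend to infinity. The probability that, for some $s_*\in[M^\delta,M^{1-\delta}]$,
\[
D\ge-\ell-1\ \text{ on }[M^\delta,s_*)\qquad\text{and}\qquad D\le0\ \text{ on }(s_*,M^{1-\delta}]
\]
is at most $M^{-(1-2\delta)\theta+o(1)}$.
\end{proposition}

\begin{proof}
Fix $0<\varepsilon<\theta$ and put $I=[\delta\ln M,(1-\delta)\ln M]$. The event $V>M^{\delta/12}$ has probability $O(1/M)$, which is negligible. On its complement, (\ref{e:YZ}) gives $|Y-Z|\le CM^{-\delta/12}$ on $I$. For large $N$, the stated event then implies that, within $I$, we have $Z\ge-\varepsilon/2$ to the left of $\ln s_*$ and $-Z\ge-\varepsilon/2$ to the right of it.

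Split $I$ into at most $1+\ln M$ intervals of length at most one, and fix the one that contains $\ln s_*$. The covariances between $Z$ to its left and $-Z$ to its right are negative. By Slepian's inequality, the probability of both requirements is at most the product of their probabilities. By Lemma~\ref{l:Z}(iii), this is at most $\exp\bigl(2-(\theta-\varepsilon)(|I|-1)\bigr)$. Sum over the intervals and let $\varepsilon\to0$.
\end{proof}

For the lower bound we begin with the first $K$ integers. Put $D_K(s)=\int_0^KS(u)w_s(u)\,du$. At $s=0$, the quotients $D(s)/s$ and $D_K(s)/s$ are defined by continuity.

\begin{lemma}\label{l:harris}
For every $\delta\in(0,1)$ there is $a\in(0,1)$ with the following property. Given $\alpha>-1$ and $c_0>0$, there is $K_0$ such that, for all integers $K$ with $K_0\le K\le N^{1-\delta}$, the event
\[
\mathcal E_K=\Bigl\{\xi_1=1,\quad\frac{D_K(\alpha)}{\alpha}\ge2,\quad S(K)\ge\sqrt K,\quad D_K(s)\ge a\sqrt{s\wedge K}+c_0\text{ for all }s\ge1\Bigr\}
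\]
has probability at least $K^{-\theta-\delta}$.
\end{lemma}

\begin{proof}
Choose $\tau$ with $q(\tau)/4\ge e^{-(\theta+\delta/2)\tau}$. Then choose $a$ such that $\PP(\sigma Z>3a\text{ on }[0,\tau])\ge q(\tau)/2$ for all large $N$. We first work in the Bernoulli model, omitting the stars. All the requirements in $\mathcal E_K$ are increasing in the independent variables $\xi_1,\ldots,\xi_K$. By the inequality of \cite{Harris1960}, we may split them into groups and multiply the probabilities.

\smallskip
\emph{Intermediate $s$.} For $s_0\le s\le K/s_0$, (\ref{e:c1}) gives
\[
\bigl|s^{-1/2}D_K(s)-\sigma Z(\ln s)\bigr|\le CVs_0^{-1/6}+\sqrt{K/s_0}\int_K^\infty\frac{|\beta(u)|}{u^2}\,du.
\]
The right side has mean at most $Cs_0^{-1/6}$. Fix $s_0\ge1+(c_0/a)^2$ so large that it exceeds $a$ with probability at most $q(\tau)/4$. Consider any subinterval of $[s_0,K/s_0]$ whose ends have ratio at most $e^\tau$. With probability at least $q(\tau)/4$, we have $D_K(s)\ge2a\sqrt s\ge a\sqrt s+c_0$ throughout it. At most $1+\tau^{-1}\ln K$ such subintervals are needed.

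\smallskip
\emph{Small $s$.} Let $j$ be a large fixed integer and $K\ge j$. By Hoeffding's inequality, the event that $\xi_1=\cdots=\xi_j=1$ and $S(u)\ge-u^{2/3}$ for all $u$ has probability at least $\frac12(\sigma^2/2)^j$. On this event,
\[
\frac{D_K(s)}s\ge\int_1^j\frac{\lfloor u\rfloor\,du}{u(u+s)}-\int_j^\infty\frac{du}{u^{1/3}(u+s)}.
\]
For large $j$ the right side exceeds $c_0+2$ for all $s\in[1,s_0]\cup\{\alpha\}$. So the requirements on $\xi_1$, on $D_K(\alpha)$ and on $s\le s_0$ hold with probability at least $c$.

\smallskip
\emph{Large $s$.} Choose $r_0>0$ such that, with positive probability, $\beta(u)\ge-r_0u^{1/3}$ on $[0,1]$, and put $r=(1+s_0)(3r_0+5)$. By scaling and the Cameron--Martin theorem, the event
\[
\sigma\beta(Ku)/\sqrt K\ge ru-r_0u^{1/3},\qquad0\le u\le1,
\]
has probability bounded away from zero. For large $K$, so does its intersection with $\{V\le K^{1/6}\}$. On this intersection $S(Ku)/\sqrt K\ge ru-(r_0+1)u^{1/3}$. Hence $S(K)\ge\sqrt K$ and, for $s\ge K/s_0$,
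\[
\frac{D_K(s)}{\sqrt K}=\int_0^1\frac{S(Ku)}{\sqrt K}\,w_{s/K}(u)\,du\ge\frac r{1+s_0}-3(r_0+1)=2,
\]
which suffices once $K\ge c_0^2$.

\smallskip
Thus $\mathcal E_K$ has probability at least $cK^{-\theta-\delta/2}$ in the Bernoulli model. Let $b(d,\cdot)$ be the binomial mass function with parameters $d$ and $p_N$. For $\omega\subset\{1,\ldots,K\}$,
\[
\frac{\PP(A\cap[1,K]=\omega)}{\PP(A^*\cap[1,K]=\omega)}=\frac{b(N-1-K,\,n-1-|\omega|)}{b(N-1,\,n-1)}.
\]
By the de Moivre--Laplace theorem, this is at least $c$ whenever $\bigl||\omega|-p_NK\bigr|\le\sqrt N$. The remaining $\omega$ have Bernoulli probability at most $2e^{-2N/K}\le2e^{-2K^\delta}$. The same applies to $B$, and the lemma follows.
\end{proof}

\begin{proposition}\label{p:low}
Let $0<\eta<1$ and $\alpha>-1$.
\begin{enumerate}[(a)]
\item For large $N$, with probability at least $N^{-\theta-\eta}$ we have $\xi_1=1$ and $D\ge\ell+2$ on $[1,\infty)$.
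\item There is $M_0$ such that, for $M_0\le M\le\sqrt N$, with probability at least $M^{-\theta-\eta}$,
\begin{equation}\label{e:good}
\xi_1=1,\qquad D\ge\ell+2\text{ on }[1,M],\qquad\frac{D(\alpha)}\alpha\ge1,\qquad|B\cap[1,M]|\ge\frac{pM}2.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:harris} with $\delta=\eta/4$ and with $c_0$ so large that
\begin{equation}\label{e:c0}
\tfrac a2\sqrt s+c_0\ge\tfrac12\ln\bigl(12(1+s^2)\bigr)+2,\qquad s\ge1.
\end{equation}

(a) Take $K=\lfloor N^{1-\delta}\rfloor$ and $j=\lfloor\sqrt K/\ln^2N\rfloor$. Condition on $A\cap B$, on the set $\{k:\xi_k\ne0\}$, and on values of $\xi_1,\ldots,\xi_K$ for which $\mathcal E_K$ holds. After time $K$, the $d\le N$ nonzero steps of $S$ form a uniformly chosen path from $h=S(K)\ge\sqrt K$ to $0$. By the reflection principle, this path reaches $-j$ with probability
\[
\binom{d}{\frac{d+h}2+j}\Big/\binom d{\frac{d+h}2}\le\Bigl(\frac{d-h}{d+h}\Bigr)^j\le e^{-j\sqrt K/N}\le1-N^{-2\delta}.
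\]
If it does not, then for all $s\ge1$,
\[
D(s)-D_K(s)\ge-j\int_K^Nw_s(u)\,du\ge-j\min\Bigl(\frac sK,\ln N\Bigr)\ge-\frac a2\sqrt{s\wedge K}.
\]
Since $s\wedge N\le(s\wedge K)^2$, (\ref{e:c0}) gives $D\ge\ell+2$. The total probability is at least $N^{-\theta-3\delta}$.

(b) Take $K=\lceil M^{1+\delta}\rceil\le N^{1-\delta}$, so that $\PP(\mathcal E_K)\ge\frac12M^{-\theta-2\delta}$. Let $Q=\int_K^\infty|S(u)|u^{-2}\,du$. By Lemma~\ref{l:coup} and Minkowski's inequality, $\|Q\|_j\le C_jK^{-1/2}$ for every $j$. Hence $Q\le M^{-1/2-\delta/4}$ and $V\le M^{1/6}$ outside an event of probability $O(1/M)$. For $s>-1$ we have $|D(s)/s-D_K(s)/s|\le2Q$. When $M$ is large, the bound on $Q$ makes this at most $1$, and gives $|D(s)-D_K(s)|\le\frac a2\sqrt s$ on $[1,M]$. On $\mathcal E_K$, the first three statements in (\ref{e:good}) follow, by (\ref{e:c0}). The last one follows from (\ref{e:c3}).
\end{proof}

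\subsection{Increasing concave and increasing convex orders}

\begin{proof}[Proof of Theorems~\ref{t1}(b) and~\ref{t2}(a)]
Since $x_B(M)\to0$ as $M\to\infty$, Proposition~\ref{p:low}(a) and Lemma~\ref{l:crit} give $P_N^{st}\ge N^{-\theta+o(1)}$. Both $\PP(\chi_N\le1)$ and $P_N^{icv}(\alpha)$ are at least $P_N^{st}$, so it remains to bound them from above.

If $\chi_N\le1$, then $D$ changes sign at most once, by (\ref{e:sand}). The event of Proposition~\ref{p:up} with $M=N$ then holds for $(A,B)$ or for $(B,A)$.

For $s>\max(\alpha,0)$, the function $y\mapsto-\exp(-s\varphi_\alpha^{-1}(y))$ has derivative $se^{-(s-\alpha)x}$ at $y=\varphi_\alpha(x)$. It is therefore increasing and concave on the support of $W_\alpha$, and it extends to such a function on $\mathbb R$. So $\varphi_\alpha(T_B)\preceq_{icv}\varphi_\alpha(T_A)$ implies $D(s)\ge0$ for all these $s$. For large $N$, the event of Proposition~\ref{p:up} then holds with $M=N$ and $s_*=N^{1-\delta}$. In both cases we conclude by letting $\delta\to0$.
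\end{proof}

From now on $\alpha>-1$. For $x\ge0$ put
\[
\Phi(x)=\int_x^\infty e^{-\alpha y}\bigl(F_B(y)-F_A(y)\bigr)\,dy,\qquad\Psi(x)=\Phi(x)+\varphi_\alpha(x)\bigl(F_B(x)-F_A(x)\bigr).
\]
With $y=\varphi_\alpha(x)$, these are the differences between $X_A$ and $X_B$ of $\E(X-y)_+$ and of $\E[X\mathbf 1_{\{X>y\}}]$, respectively. Hence $X_B\preceq_{icx}X_A$ if and only if $\Phi\ge0$, and $X_B\preceq_{ss}X_A$ if and only if $\Psi\ge0$ \citep[Section~4.A.1 and Theorem~4.A.54]{SS2007}.

\begin{proof}[Proof of Theorem~\ref{t2}(b)]
Assume (\ref{e:good}) and write $x_M=x_B(M)$. By Lemma~\ref{l:crit}, both $\Phi$ and $\Psi$ are nonnegative on $[x_M,\infty)$. Since $L_B(\alpha)\le\alpha\mu_B$,
\[
\Phi(0)=\E X_A-\E X_B=e^{-L_B(\alpha)}\,\varphi_\alpha\Bigl(\frac{D(\alpha)}\alpha\Bigr)\ge\varphi_\alpha(1)\,e^{-\alpha\mu_B}.
\]
By log-concavity $F_B(y)\le F_B(x_M)e^{M(y-x_M)}$, and by (\ref{e:F}) $F_B(x_M)\le e^{1-pM/12}$. For $M\ge\alpha+1$ and $x\le x_M$, these bounds and (\ref{e:x}) give
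\[
\Phi(0)-\Phi(x)\le\int_0^{x_M}e^{-\alpha y}F_B(y)\,dy\le e^{-\alpha x_M}F_B(x_M)\le e^{-\alpha\mu_B}\bigl(e(1+M)\bigr)^{|\alpha|}e^{1-pM/12}.
\]
Consequently, there is $M_1=M_1(\alpha,p)$ such that, for $M\ge M_1$,
\begin{equation}\label{e:Phi}
\Phi(x)\ge\tfrac12\varphi_\alpha(1)\,e^{-\alpha\mu_B},\qquad0\le x\le x_M.
\end{equation}
Proposition~\ref{p:low}(b) with the constant $M=\max(M_0,M_1)$ proves the claim.
\end{proof}

\subsection{Star-shaped order}

\begin{proof}[Proof of Theorem~\ref{t2}(c)]
\emph{Lower bounds.} Assume (\ref{e:good}) with $M\ge M_1$. We already know that $\Psi\ge0$ on $[x_M,\infty)$. For $x\le x_M$ we have $F_A(x)\le F_A(x_M)\le F_B(x_M)$, so (\ref{e:x}) and (\ref{e:Phi}) give
\[
e^{\alpha\mu_B}\Psi(x)\ge\tfrac12\varphi_\alpha(1)-e^{\alpha\mu_B}\varphi_\alpha(\mu_B+1)\,e^{1-pM/12}.
\]
As $\mu_B\le1+\ln N$,
\[
e^{\alpha\mu_B}\varphi_\alpha(\mu_B+1)\le\begin{cases}e^{|\alpha|}/|\alpha|,&\alpha<0,\\2+\ln N,&\alpha=0,\\(eN)^\alpha/\alpha,&\alpha>0.\end{cases}
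\]
Thus $\Psi\ge0$ everywhere if we take $M=C$, $M=C\ln\ln N$ and $M=C\ln N$, respectively, with a large constant $C$. Proposition~\ref{p:low}(b) yields the three lower bounds.

\smallskip
\emph{Upper bounds.} Let $M=\ln\ln N$ if $\alpha=0$ and $M=\ln N$ if $\alpha>0$, and fix $0<\delta<1/2$. The event $V>\sqrt M$ has probability $O(1/M)$. Suppose that $V\le\sqrt M$ and $\Psi\ge0$. We claim that, for large $N$, we have $\Delta>-1$ on $[M^\delta,M^{1-\delta}]$.

Otherwise, take $s$ in this interval with $\Delta(s)\le-1$, and put $x=x_A(s)$. By (\ref{e:H}) and (\ref{e:F}),
\[
F_A(x)-F_B(x)\ge\tfrac12F_A(x)\ge\tfrac12e^{-s-\ell(s)}.
\]
The variance of $T_A$ is less than $2$, so (\ref{e:x}) gives
\[
\Phi(x)\le e^{-\alpha x}\,\E(T_A-x)_+\le e^{-\alpha x}\bigl(3+\ln(1+s)\bigr).
\]
The inequality $\Psi(x)\ge0$ therefore implies
\[
e^{\alpha x}\varphi_\alpha(x)\le2e^{s+\ell(s)}\bigl(3+\ln(1+s)\bigr)\le\exp\bigl(2M^{1-\delta}\bigr).
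\]
However, (\ref{e:x}) and (\ref{e:harm}) give $x\ge\frac p2\ln N$, so the left side is at least $e^{cM}$ in both cases. This contradiction proves the claim.

By (\ref{e:D}), it follows that $D\ge-\ell-1$ on $[M^\delta,M^{1-\delta}]$. Proposition~\ref{p:up} gives $P_N^{ss}(\alpha)\le M^{-(1-2\delta)\theta+o(1)}$, and we let $\delta\to0$.
\end{proof}

\end{document}
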